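# PAC Learning Beyond Joint Measurability: Operator Lists and Loosely Compatible Measurement Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing VC-type bounds for learning a class of quantum measurements (POVMs) split the class into jointly measurable parts. We show that joint measurability can be relaxed at logarithmic cost. Suppose a class becomes jointly measurable when mixed with a fixed noise at visibility $\eta$, through a finite-outcome root measurement whose post-processing has alphabet $\mathcal A$ and Littlestone dimension $\ell$. Then $O(\ell\epsilon^{-2}\log(|\mathcal A|/\eta\epsilon))$ samples suffice for proper agnostic learning, whatever the Hilbert space dimension. The product $\ell\log(1/\eta)$ is optimal in the worst case.

The same argument applies to quantum devices that make $T$ coherent queries to a classical control function. For Boolean control classes we show that the worst-case sample complexity at constant accuracy is bounded, logarithmic in $T$, polynomial in $T$, or infinite, and we identify each case. These results rest on a criterion that is necessary and sufficient for learnability of a countable POVM class. Finally, we construct an unlearnable class that has, at every state, the metric entropy of a VC class.

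## 1 INTRODUCTION

A classical learner can evaluate every hypothesis on every training example. A learner whose examples are quantum states cannot, since only jointly measurable (*compatible*) hypotheses can share an example. Padakandla and Magner recovered a VC-type theorem by partitioning a measurement class into compatible parts and paying for each part separately [Padakandla and Magner, 2022]. They suggested that a looser form of compatibility should suffice, and named necessary and sufficient conditions for learnability as the eventual goal. How much incompatibility can a learner tolerate, and at what price? What decides learnability when there is no useful partition? We take up both questions.

**Learning without a compatible partition:** Incompatibility is commonly quantified by the noise needed to remove it [Designolle et al., 2019]. If a class becomes compatible at visibility $\eta$, one can learn its noisy version, at a cost polynomial in $1/\eta$. Our main result (Thm. 2) reduces this cost to $\log(1/\eta)$ times the Littlestone dimension of a finite-valued post-processing. When the noise is loss, the VC dimension suffices (Prop. 1).

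The theorem needs only a weak hypothesis: two measurements should behave alike on any state where a root measurement rarely sees their classical descriptions differ. Quantum query circuits satisfy it, which leads to a classification of their control classes (Thm. 3).

**Challenges in this setting:** The root measurement exposes a disagreement with probability only about $\eta$. Amplitude amplification is unavailable, because the learner cannot reflect about the unknown state. We therefore never wait for the rare outcome. We show instead that the training state lies almost in the span of vectors associated with informative outcomes, with controlled coefficients.

We call the resulting object an *operator list* and turn it into a learning rule. Such lists characterize learnability of countable classes (Thm. 1). They involve many samples at once, and the natural single-state substitute, uniform metric entropy, does not work (Thm. 4).

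**Prior Work:** The model was introduced in [Heidari et al., 2021] and extended to infinite classes in [Padakandla and Magner, 2022]. Later bounds use covers by approximately compatible sets [Magner and Padakandla, 2024, Das and Magner, 2026] or shadow norms [Heidari and Szpankowski, 2024]. The latter paper lists a quantum fundamental theorem of learning as open. Operator-norm covers are used in [Fanizza et al., 2024], and circuits with bounded-size trainable gates are treated in [Caro et al., 2022].

For finite classes, threshold search and shadow tomography give bounds polylogarithmic in the cardinality [Bădescu and O'Donnell, 2021, Chen et al., 2026, Jeronimo et al., 2026, Grewal et al., 2026]. We claim no novelty for that case. Thms. 2 and 3 involve neither the cardinality, nor an operator-norm cover, nor the number of compatible parts.

Several ingredients are borrowed. Our rule is exponential weighting [Littlestone and Warmuth, 1994], normalized by the measurement of [Beigi and Tomamichel, 2023]. Thm. 1 is in the spirit of Occam's razor [Blumer et al., 1987]. We use the standard optimal algorithm [Littlestone, 1988, Daniely et al., 2015], a minimax step like that of [Hanneke et al., 2021], and the hybrid argument of [Bennett et al., 1997]. The classical ancestor of Thm. 3 is [Baum and Haussler, 1989].

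**Notation:** Hilbert spaces are separable, and $\preceq$ is the operator order. Infinite sums of positive operators converge strongly. For a POVM $G$ and a set $E$ of outcomes, $G(E)=\sum_{w\in E}G_w$. Operators act as the identity on registers that are not mentioned. Logarithms are natural, and implied constants are absolute unless stated otherwise.

## 2 MODEL FORMULATION, PROBLEM STATEMENT

Fix a finite label set $\mathcal Y$ with $|\mathcal Y|\ge2$ and a loss $l:\mathcal Y^2\to[0,1]$. A concept class $\mathcal C$ is a countable family of POVMs $M^h=\{M^h_y:y\in\mathcal Y\}$ on $\mathcal H_X$. In finite dimension countability costs nothing, since one may pass to a dense subclass.

A labeled example is an unknown *data state* $\rho=\sum_y\rho_y\otimes|y\rangle\langle y|$ on $\mathcal H_Z=\mathcal H_X\otimes\mathcal H_Y$. The risk of $h$ is $1-r(h)$, where
$$r(h)=\operatorname{tr}(\rho R_h),\qquad R_h=\sum_{y,\hat y}(1-l(y,\hat y))\,M^h_{\hat y}\otimes|y\rangle\langle y|,\qquad 0\preceq R_h\preceq I .$$
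Put $r^*=\sup_h r(h)$ and $\mathcal C_\epsilon(\rho)=\{h:r(h)\ge r^*-\epsilon\}$.

**Defn 1.** *The sample complexity $N(\epsilon,\delta)$ is the least $n$ for which some $\mathcal C$-valued POVM on $\mathcal H_Z^{\otimes n}$ returns an element of $\mathcal C_\epsilon(\rho)$ with probability at least $1-\delta$, for every $\rho$. The class is PAC learnable if $N(\epsilon,\delta)$ is finite for all $\epsilon,\delta>0$. We write $N(\epsilon)=N(\epsilon,1/100)$ and take $\epsilon\le1/2$.*

Thus learning is agnostic and proper, and the learner may measure its samples jointly. Partitions can fail for very simple classes.

**Ex. 1.** *An input consists of a point $x$ of a projective plane of order $q$ and one qubit. For a line $h$, let $M^h$ measure the qubit in the $Z$ basis if $x\in h$, and in the $X$ basis otherwise. Any two hypotheses are incompatible, so a compatible partition has $q^2+q+1$ parts.*

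*Now read $x$ and measure the qubit in one of the two bases at random. Report the result if the basis is the one $h$ prescribes, and a fair coin otherwise. This implements every $M^h$ simultaneously at visibility $1/2$. Two points determine a line, so the post-processing has Littlestone dimension at most $2$.*

## 3 OPERATOR LISTS AND A NEW LEARNING RULE

### 3.1 Operator Lists

Classically, a sample reduces a VC class to a short list with one hypothesis per labeling pattern. The following is a noncommutative version.

**Defn 2.** *Let $0<\epsilon<1$. An $(n,\epsilon)$-list is a family $\{K_h:h\in\mathcal C\}$ of positive operators on $\mathcal H_Z^{\otimes n}$, with bounded sum, such that every data state satisfies*
$$\operatorname{tr}\Big[\rho^{\otimes n}\Big(I+\sum_{h\in\mathcal C_\epsilon(\rho)}K_h\Big)^{-1}\Big]\le\epsilon. \tag{1}$$
*Its size is $\|\sum_hK_h\|$. Let $\Gamma(n,\epsilon)$ be the infimum of the sizes of such lists, or $\infty$ if there is none.*

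A list need not be a measurement. Rescaled to become one, it may succeed with exponentially small probability. Condition (1) asks only that the training state be approximately spanned, with small coefficients, by the operators of good hypotheses (Lemma 1).

### 3.2 A Learning Rule for Operator Lists

**Algorithm 1: Weighted List Rule**

*Input:* an $(n,\epsilon)$-list of size $s$, and $n+m$ samples, where $m=\lceil\epsilon^{-2}\log(1+s)\rceil$.

1. Add $I$ to one of the operators $K_h$. Call the resulting family $K'$.
2. Choose $t$ uniformly from $\{0,\dots,m-1\}$. Put $B_{h,t}=K'_h\otimes(I+\epsilon R_h)^{\otimes t}$ and $S_t=\sum_hB_{h,t}$.
3. Measure the first $n+t$ samples with the POVM
$$A_{h,t}=\int_0^\infty(S_t+u)^{-1}B_{h,t}(S_t+u)^{-1}\,du,\qquad h\in\mathcal C,$$
and return the outcome.

**Theorem 1.** *For a countable class $\mathcal C$ and $0<\epsilon,\delta<1$, let*
$$n_*(\epsilon)=\min_{n\ge0}\big\{n+\lceil\epsilon^{-2}\log(2+\Gamma(n,\epsilon))\rceil\big\},\qquad k=\lceil\log_2(2/\delta)\rceil .$$
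*Then*
$$N(16\epsilon,\delta)\le k\big(n_*(\epsilon)+\lceil\epsilon^{-2}\log(4k/\delta)\rceil\big),\tag{2}$$
$$n_*(\epsilon)\le N(\epsilon,\epsilon/2)+\lceil\epsilon^{-2}\log(2+2/\epsilon)\rceil.\tag{3}$$
*In particular, $\mathcal C$ is PAC learnable if and only if for every $\epsilon$ some $\Gamma(n,\epsilon)$ is finite.*

**Remark 1.** *Inequality (3) is elementary, and $\Gamma$ is not a combinatorial dimension. The substance is (2), which gives $N(16\epsilon)=O(n_*(\epsilon))$ and so charges only the logarithm of the list size. All our later upper bounds come from lists, and (2) extends them to any confidence. The theorem also holds, with the same proof, if $\rho$ is restricted to a prescribed family in both definitions.*

## 4 THE SAMPLE COMPLEXITY OF LOOSELY COMPATIBLE CLASSES

### 4.1 Loose Compatibility and the Main Bound

Let $\mathcal W,\mathcal A$ be finite sets. A *description* of $\mathcal C$ assigns a function $f_h:\mathcal W\to\mathcal A$ to each $h$. Its *Littlestone dimension* is the largest depth of a complete binary tree with the following properties:

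- Internal nodes carry points of $\mathcal W$.
- The two edges leaving a node carry distinct values in $\mathcal A$.
- Each root-to-leaf path agrees with some $f_h$.

For $s:\mathcal W\to\mathcal A$, let $E(h,s)=\{w:f_h(w)\ne s(w)\}$. Let $d_\sigma(h,g)$ be the total variation distance between the outcomes of $M^h$ and $M^g$ on a state $\sigma$.

**Defn 3.** *Let $\kappa\ge1$. A class with a description is $(\kappa,\epsilon)$-loosely compatible if for every $s:\mathcal W\to\mathcal A$ there is a $\mathcal W$-POVM $G^s$ on $\mathcal H_X$ such that, for all $h,g,\sigma$,*
$$d_\sigma(h,g)\le\epsilon+\kappa\operatorname{tr}\big[\sigma\,G^s\big(E(h,s)\cup E(g,s)\big)\big].\tag{4}$$

The root $G^s$ need not simulate any hypothesis. It only has to detect, however rarely, where two descriptions differ.

**Theorem 2.** *If $\mathcal C$ is $(\kappa,\epsilon/112)$-loosely compatible with a description of Littlestone dimension at most $\ell$, where $\ell\ge1$, then*
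$$N(\epsilon)=O\!\left(\frac{\ell}{\epsilon^2}\log\frac{\kappa|\mathcal A|}{\epsilon}\right).$$
*The bound does not depend on $|\mathcal C|$, $|\mathcal W|$ or $\dim\mathcal H_X$.*

**Corollary 1.** *Suppose there are $\eta\in(0,1]$, a fixed noise POVM $M^0$, a $\mathcal W$-POVM $G$ and stochastic matrices $\alpha_h$ with*
$$\eta M^h_y+(1-\eta)M^0_y=\sum_w\alpha_h(y|w)\,G_w\qquad\text{for all }h,y.$$
*Suppose the functions $f_h(w)=\alpha_h(\cdot|w)$ take values in a finite set $\mathcal A$ and have Littlestone dimension at most $\ell$, where $\ell\ge1$. Then*
$$N(\epsilon)=O\!\left(\frac{\ell}{\epsilon^2}\log\frac{|\mathcal A|}{\eta\epsilon}\right).$$
*For every $\ell\ge1$ and $\eta=2^{-j}$ with $j\ge1$, some such class with $|\mathcal A|=3$ and zero-one loss has $N(\epsilon)=\Omega(\ell\epsilon^{-2}\log(1/\eta))$ for all $\epsilon<1/64$.*

**Remark 2.** *A compatible partition into $m$ parts gives visibility $1/m$: choose a part at random and measure its root. Ex. 1 shows that the visibility can be far larger than any partition provides.*

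If the noise consists of announced failures, the VC dimension is enough.

**Proposition 1.** *Suppose there are a $\mathcal W$-POVM $G$ and maps $f_h:\mathcal W\to\mathcal Y\cup\{\perp\}$ with $G(f_h^{-1}(y))=\eta M^h_y$ for all $h$ and $y\in\mathcal Y$. Suppose the graphs $\{(w,f_h(w)):f_h(w)\ne\perp\}$ have VC dimension at most $d$, where $d\ge1$. Then $N(\epsilon)=O(d\epsilon^{-3}\log(1/\epsilon)\log(|\mathcal Y|/\eta))$.*

### 4.2 Proof of Theorem 2: Outline

Fix a nearly optimal $h$ and a purification $\psi$ of the data state. We simulate an online learner for $f_h$, whose current prediction is a function $s$. Let $\Pi$ project onto the eigenvalues of $G^s(E(h,s))$ above $\epsilon/\kappa$.

If $\Pi\psi$ is small, (4) supplies a hypothesis nearly as good as $h$. Otherwise a fixed fraction of $\psi$ is a linear combination of vectors associated with *counterexamples* to $s$. The coefficients are polynomial in $\kappa/\epsilon$.

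Expanding $\psi^{\otimes n}$ one sample at a time produces transcripts with at most $\ell$ counterexamples. The remainder decays exponentially in $n$ and eventually outweighs the growth of the coefficients. Summing over all transcripts gives a list of size $(\kappa|\mathcal A|/\epsilon)^{O(\ell)}$. Appendix B has the complete proof.

## 5 DEVICES WITH CLASSICAL CONTROL

**Defn 4.** *A $T$-query device, $T\ge1$, consists of an isometry $U_0:\mathcal H_X\to\mathbb C^{\mathcal W}\otimes\mathcal H'$, unitaries $U_1,\dots,U_T$ and a $\mathcal Y$-POVM on that space, and unitaries $Z_{w,a}$ on $\mathcal H'$. Given $f:\mathcal W\to\mathcal A$, it applies*
$$D_f=U_TO_f\cdots U_1O_fU_0,\qquad O_f=\sum_w|w\rangle\langle w|\otimes Z_{w,f(w)},$$
*and then the POVM. A control class $\mathcal F$ of functions thus defines a concept class.*

For a Boolean class $\mathcal F$ on an arbitrary domain, let $N_{\mathcal F}(T)$ be the supremum of $N(1/100)$, for binary labels and zero-one loss, over all $T$-query devices whose $\mathcal W$ is a finite subset of that domain.

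**Theorem 3.** *Consider any $T$-query device, and let $\ell,d\ge1$.*

*(a) If $\mathcal F$ has Littlestone dimension at most $\ell$, then $N(\epsilon)=O(\ell\epsilon^{-2}\log(T|\mathcal A|/\epsilon))$.*

*(b) If $\mathcal F$ is Boolean with VC dimension at most $d$, then $N(\epsilon)=O(dT^3\epsilon^{-2}\log(T/\epsilon))$.*

*(c) For Boolean $\mathcal F$, with constants depending on $\mathcal F$, the growth as $T\to\infty$ is as follows.*

| Control class $\mathcal F$ | $N_{\mathcal F}(T)$ |
|---|---|
| finite | $O(1)$ |
| infinite, with finite Littlestone dimension | $\Theta(\log T)$ |
| infinite Littlestone dimension, finite VC dimension | between $\Omega(T)$ and $O(T^3\log T)$ |
| infinite VC dimension | $\infty$ |

**Ex. 2.** *A particle moves on a finite graph $\mathcal W$ under a known Hamiltonian plus unit impurities at up to $k$ sites. After time $T\ge1$ a fixed measurement is made. We wish to place the impurities so that this measurement best classifies the incoming states. The impurity patterns have Littlestone dimension at most $k$. The continuous-time form of (a), proved in Appendix C, shows that $O(k\epsilon^{-2}\log(T/\epsilon))$ labeled states suffice on every graph.*

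**Remark 3.** *Devices are $(4T^2/\epsilon,\epsilon)$-loosely compatible. Threshold functions have VC dimension $1$ and fall in the third row. Hence Thm. 2 becomes false if the Littlestone dimension is replaced by the VC dimension.*

## 6 METRIC ENTROPY DOES NOT DECIDE LEARNABILITY

For projectors $P,P'$ and a state $\sigma$, let $\|P-P'\|_\sigma=(\operatorname{tr}\sigma(P-P')^2)^{1/2}$. Its square is the probability that measuring $P$ and then $P'$ gives different answers. A class of commuting projectors is learnable exactly when its covering numbers in these metrics are polynomial, uniformly in $\sigma$ [Haussler, 1995]. Without commutativity this fails.

**Theorem 4.** *There is a countable class of binary projective measurements on $\ell^2$ with the following properties.*

*(a) For every state $\sigma$ and $0<\epsilon<1$, it has an $\epsilon$-net of size $O(\epsilon^{-10})$ in $\|\cdot\|_\sigma$.*

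*(b) Its fat-shattering dimension at margin $\gamma\le1/2$, as a class of functions on states, is $O(\log(1/\gamma))$.*

*(c) For zero-one loss, $N(1/20,1/20)=\infty$.*

**Remark 4.** *The arXiv version of [Magner and Padakandla, 2024] states that finite fat-shattering dimension suffices for learnability. Thm. 4 shows that this cannot hold as stated. Our construction iterates the locking effect of mutually unbiased bases [DiVincenzo et al., 2004].*

## 7 CONCLUSION, FUTURE WORK

Operator lists characterize learnability of countable measurement classes. For classes with a description of finite Littlestone dimension, they show that loose compatibility costs only a logarithm. We have not shown that the VC dimension suffices in Corollary 1, where the root is fixed, and we have not found the exponent of $T$ in the third row of Thm. 3(c). Our rules use joint measurements, and we make no claim about their running time.

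# Supplementary Material

Throughout, $\psi$ is a unit vector purifying the data state $\rho$. Lemmas 1 and 2 and Facts 1–4 are in Appendix E.

## A PROOF OF THEOREM 1

### A.1 From a Learner to a List

Let $\{A_h\}$ be a learner with $n=N(\epsilon,\epsilon/2)$ samples. By Lemma 2, $K_h=(2/\epsilon)A_h$ is an $(n,\epsilon)$-list. Its size is $2/\epsilon$, which proves (3).

### A.2 The Potential

We show that the output $\hat h$ of Algorithm 1 satisfies
$$\mathbb E\,r(\hat h)\ge r^*-7\epsilon.\tag{5}$$
We may assume $r^*>7\epsilon$. The operators $S_t$ are bounded and satisfy $S_t\succeq I$. For such an operator $S$, write
$$\partial_S(X)=\int_0^\infty(S+u)^{-1}X(S+u)^{-1}du .$$
This map is positive and $\partial_S(S)=I$, so $\{A_{h,t}\}_h$ is a POVM.

For $X\succeq0$, the inequality $(I+Y)^{-1}\succeq I-Y$, valid for $Y\succeq0$, gives
$$(S+u)^{-1}-(S+X+u)^{-1}\preceq(S+u)^{-1}X(S+u)^{-1}.$$
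Integrating over $u$ yields $\log(S+X)\preceq\log S+\partial_S(X)$. Since $S_{t+1}=S_t\otimes I+\epsilon\sum_hB_{h,t}\otimes R_h$, we get
$$\log S_{t+1}\preceq(\log S_t)\otimes I+\epsilon\sum_hA_{h,t}\otimes R_h .$$

Let $\Phi_t=\operatorname{tr}(\rho^{\otimes(n+t)}\log S_t)$. Then $\Phi_{t+1}-\Phi_t\le\epsilon\,\mathbb E[r(\hat h)\mid t]$. Also $\Phi_0\le\log(1+s)\le\epsilon^2m$. Summing over $t$,
$$\mathbb E\,r(\hat h)\ge\frac{\Phi_m}{\epsilon m}-\epsilon.\tag{6}$$

### A.3 A Lower Bound on the Final Potential

In this subsection, sums run over $h\in\mathcal C_\epsilon(\rho)$. Let $R_h^{(i)}$ denote $R_h$ acting on sample $i$. Let $Q_h$ be the spectral projector of $\frac1m\sum_{i=1}^mR_h^{(i)}$ on $[r^*-2\epsilon,\infty)$. Hoeffding's inequality gives
$$\|(I-Q_h)\psi^{\otimes m}\|^2\le e^{-2m\epsilon^2}\le1/(1+s).$$

For $x\in[0,1]$ we have $\log(1+\epsilon x)\ge\epsilon(1-\epsilon/2)x$. Hence $(I+\epsilon R_h)^{\otimes m}\succeq e^LQ_h$, where
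$$L=\epsilon m(1-\epsilon/2)(r^*-2\epsilon)>0 .$$
It follows that $S_m\succeq I+e^LJ$ with $J=\sum_hK_h\otimes Q_h$.

By (1) and Lemma 1, we can write $\psi^{\otimes n}=e+\sum_hK_h^{1/2}a_h$ with $\|e\|^2+\sum_h\|a_h\|^2\le\epsilon$. Therefore
$$\psi^{\otimes(n+m)}=e\otimes\psi^{\otimes m}+e'+\sum_h(K_h\otimes Q_h)^{1/2}(a_h\otimes\psi^{\otimes m}),$$
where
$$e'=\sum_h(K_h^{1/2}\otimes I)\big(a_h\otimes(I-Q_h)\psi^{\otimes m}\big).$$
The last assertion of Lemma 1 gives $\|e'\|^2\le\frac{s}{1+s}\sum_h\|a_h\|^2$. Its first assertion then gives
$$\operatorname{tr}[\rho^{\otimes(n+m)}(I+J)^{-1}]\le2\|e\|^2+2\|e'\|^2+\sum_h\|a_h\|^2\le3\epsilon .$$

For $x\ge0$, concavity of the logarithm shows
$$\log(1+e^Lx)\ge\log\frac{1+e^Lx}{1+x}\ge\frac{Lx}{1+x}.$$
The logarithm is operator monotone, so $\Phi_m\ge L(1-3\epsilon)$. Substituting in (6) gives
$$\mathbb E\,r(\hat h)\ge(1-\epsilon/2)(1-3\epsilon)(r^*-2\epsilon)-\epsilon,$$
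which implies (5).

### A.4 Confidence

Choose $n$ attaining $n_*(\epsilon)$, and a list of size at most $\Gamma(n,\epsilon)+1$. By Markov's inequality, one run of Algorithm 1 returns an element of $\mathcal C_{14\epsilon}(\rho)$ with probability at least $1/2$. Hence one of $k$ independent runs does so, except with probability $\delta/2$.

Evaluate each of the $k$ candidates on its own $\lceil\epsilon^{-2}\log(4k/\delta)\rceil$ fresh samples. Except with probability $\delta/2$, all estimates are within $\epsilon$. The empirically best candidate then lies in $\mathcal C_{16\epsilon}(\rho)$. This proves (2). ∎

## B PROOFS OF THEOREM 2, COROLLARY 1 AND PROPOSITION 1

For Thm. 2 we rescale and assume (4) with $\epsilon\le1/224$. We construct an $(n,7\epsilon)$-list with
$$n=O(\ell\epsilon^{-2}\log(\kappa/\epsilon)),\qquad\log(\text{size})=O(\ell\log(\kappa|\mathcal A|/\epsilon)).$$
Thm. 1 then gives the stated bound on $N(112\epsilon)$. Put $\beta=\epsilon/\kappa$.

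### B.1 Version Spaces

For nonempty $\mathcal V\subseteq\mathcal C$, let $\dim\mathcal V$ be the Littlestone dimension of $\{f_g:g\in\mathcal V\}$, and set $\dim\emptyset=-1$. Let $\mathcal V_{w,a}=\{g\in\mathcal V:f_g(w)=a\}$, and let $s_{\mathcal V}(w)$ be a value $a$ maximizing $\dim\mathcal V_{w,a}$.

Two distinct values cannot both preserve the dimension, since their trees could be joined at $w$. Hence
$$a\ne s_{\mathcal V}(w)\quad\Longrightarrow\quad\dim\mathcal V_{w,a}\le\dim\mathcal V-1.\tag{7}$$

Write $E_g=E(g,s_{\mathcal V})$ for $g\in\mathcal V$. There are finitely many such sets. By the minimax theorem, one of the following holds.

(i) Some finitely supported distribution $p_{\mathcal V}$ on $\mathcal V$ has $p_{\mathcal V}\{g:w\in E_g\}\le\beta$ for every $w$. We then put $G^{\mathcal V}=G^{s_{\mathcal V}}$.

(ii) Some distribution $q$ on $\mathcal W$ has $q(E_g)>\beta$ for every $g\in\mathcal V$. We then put $G^{\mathcal V}_w=q(w)I$, and let $p_{\mathcal V}$ be any point mass on $\mathcal V$.

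### B.2 The List

A *transcript* from $\mathcal V$ on $m$ samples is a possibly empty sequence $\theta=((i_j,w_j,a_j))_{j\le k}$ with $1\le i_1<\dots<i_k\le m$. Setting $\mathcal V_0=\mathcal V$, we require
$$a_j\ne s_{\mathcal V_{j-1}}(w_j),\qquad\mathcal V_j:=(\mathcal V_{j-1})_{w_j,a_j}\ne\emptyset .$$
By (7), $k\le\ell$. Let $\mathcal V_\theta=\mathcal V_k$. Let $G_\theta$ be the tensor product with factor $G^{\mathcal V_{j-1}}_{w_j}$ in position $i_j$ and identities elsewhere.

Define
$$b=\frac1{\beta\epsilon^2},\qquad c=\frac8{\epsilon^2\sqrt\beta},\qquad n=\Big\lceil\frac4{\epsilon^2}\Big(\ell\log c+\log\frac1\epsilon\Big)\Big\rceil,$$
and, summing over transcripts from $\mathcal C$ on $n$ samples,
$$K_g=\frac{2b^\ell}{\epsilon}\sum_\theta p_{\mathcal V_\theta}(g)\,G_\theta .$$

Fix the positions and the values $a_j$. Summing over $w_k$, then over $w_{k-1}$, and so on, gives an operator at most $I$. Thus the size is at most
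$$\frac{2b^\ell}\epsilon\sum_{k\le\ell}\binom nk|\mathcal A|^k\le\frac{2b^\ell}\epsilon\Big(\frac{en|\mathcal A|}\ell\Big)^\ell,$$
as required. It remains to verify (1).

### B.3 Final Version Spaces

Fix $\rho$ and $h\in\mathcal C_\epsilon(\rho)$. For $\mathcal V\ni h$, let $\Pi$ be the spectral projector of $G^{\mathcal V}(E_h)$ on $(\beta,\infty)$. Call $\mathcal V$ *final* if $\|\Pi\psi\|\le\epsilon$.

In case (ii), $\Pi=I$, so a final $\mathcal V$ is in case (i). If $\dim\mathcal V=0$, then $E_h=\emptyset$ and $\mathcal V$ is final.

**Claim 1.** *If $\mathcal V$ is final, then $p_{\mathcal V}(\mathcal C_{7\epsilon}(\rho))\ge1/2$.*

*Proof.* Let $\chi$ be the normalization of $(I-\Pi)\psi$. Then $\langle\chi|G^{\mathcal V}(E_h)|\chi\rangle\le\beta$. By (i), the mean of $\langle\chi|G^{\mathcal V}(E_g)|\chi\rangle$ under $p_{\mathcal V}$ is at most $\beta$. So this quantity is at most $2\beta$ with probability at least $1/2$.

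For such a $g$, apply (4) to the states of $\mathcal H_X$ obtained from $\chi$ by conditioning on each label, and average over labels. This gives
$$|\langle\chi|R_h-R_g|\chi\rangle|\le\epsilon+3\kappa\beta=4\epsilon .$$
The trace distance between $\psi$ and $\chi$ is $\|\Pi\psi\|\le\epsilon$. Hence $r(g)\ge r(h)-6\epsilon\ge r^*-7\epsilon$. ∎

Call a transcript *successful* if $\mathcal V_\theta$ contains $h$ and is final. Claim 1 gives
$$\sum_{g\in\mathcal C_{7\epsilon}(\rho)}K_g\succeq\frac{b^\ell}\epsilon\sum_{\theta\text{ successful}}G_\theta.\tag{8}$$

### B.4 Expanding the Training State

**Claim 2.** *Let $h\in\mathcal V$, $\dim\mathcal V\le k$ and $m\ge0$. Then*
$$\psi^{\otimes m}=v+\sum_\theta G_\theta^{1/2}a_\theta,\qquad\sum_\theta\|a_\theta\|^2\le b^k,\qquad\|v\|\le c^ke^{-\epsilon^2m/4},$$
*where $\theta$ ranges over successful transcripts from $\mathcal V$ on $m$ samples.*

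*Proof.* If $\mathcal V$ is final, use the empty transcript with $a_\theta=\psi^{\otimes m}$ and $v=0$. This covers $k=0$. If $\mathcal V$ is not final and $m=0$, take $v=\psi^{\otimes0}=1$. We treat the remaining case by induction on $m$.

Put $\varphi=(I-\Pi)\psi$, so that $\|\varphi\|^2\le1-\epsilon^2$. For $w\in E_h$ put
$$u_w=(G^{\mathcal V}_w)^{1/2}\,G^{\mathcal V}(E_h)^{-1}\,\Pi\psi,$$
with the inverse taken on the range of $\Pi$. Then $\sum_w\|u_w\|^2\le1/\beta$ and
$$\psi^{\otimes m}=\varphi\otimes\psi^{\otimes(m-1)}+\sum_{w\in E_h}(G^{\mathcal V}_w)^{1/2}u_w\otimes\psi^{\otimes(m-1)}.$$

In the first term, expand $\psi^{\otimes(m-1)}$ from $\mathcal V$. This produces transcripts that skip position $1$. In the term indexed by $w$, expand it from $\mathcal V_{w,f_h(w)}$, which contains $h$ and has dimension at most $k-1$. This produces transcripts beginning with $(1,w,f_h(w))$.

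All these transcripts are distinct and successful. Their coefficients satisfy
$$\sum_\theta\|a_\theta\|^2\le(1-\epsilon^2)b^k+b^{k-1}/\beta=b^k .$$

Let $v'$ and $v_w$ be the remainders of these expansions. The new remainder is
$$v=\varphi\otimes v'+\sum_w\big((G^{\mathcal V}_w)^{1/2}\otimes I\big)(u_w\otimes v_w).$$
Since $G^{\mathcal V}(E_h)\preceq I$, the last assertion of Lemma 1 gives
$$\|v\|\le\big(e^{-\epsilon^2/2}c^k+\beta^{-1/2}c^{k-1}\big)e^{-\epsilon^2(m-1)/4}=c^k\Big(e^{-\epsilon^2/2}+\frac{\epsilon^2}8\Big)e^{-\epsilon^2(m-1)/4}.$$
Finally, $e^{-\epsilon^2/2}+\epsilon^2/8\le e^{-\epsilon^2/4}$, because $e^{-x}(1-e^{-x})\ge x/2$ for $0\le x\le1/4$. ∎

Apply Claim 2 with $\mathcal V=\mathcal C$, $k=\ell$ and $m=n$. Our choice of $n$ gives $\|v\|\le\epsilon$. By (8) and Lemma 1,
$$\operatorname{tr}\Big[\rho^{\otimes n}\Big(I+\sum_{g\in\mathcal C_{7\epsilon}(\rho)}K_g\Big)^{-1}\Big]\le\epsilon^2+\frac\epsilon{b^\ell}\cdot b^\ell\le7\epsilon .$$
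So $K$ is an $(n,7\epsilon)$-list, and Thm. 2 follows. ∎

### B.5 Proof of Corollary 1

The noise cancels in differences:
$$M^h_y-M^g_y=\eta^{-1}\sum_w(\alpha_h(y|w)-\alpha_g(y|w))\,G_w .$$
Therefore $d_\sigma(h,g)\le\eta^{-1}\operatorname{tr}[\sigma G(\{f_h\ne f_g\})]$. The set $\{f_h\ne f_g\}$ lies in $E(h,s)\cup E(g,s)$ for every $s$. So (4) holds with $G^s=G$ and $\kappa=1/\eta$, and Thm. 2 applies.

For the lower bound, take classical inputs $(b,i)\in[\ell]\times[j]$. Let $h=(h_1,\dots,h_\ell)\in(\{0,1\}^j)^\ell$ output bit $i$ of $h_b$. This class has VC dimension $\ell j$, so Fact 3 gives the stated bound.

It remains to exhibit the root. It reads $(b,i)$ and draws a uniform $z\in\{0,1\}^j$. The post-processing for $h$ returns $z_i$ if $z=h_b$, and a fair coin otherwise. The visibility is $2^{-j}$. An online learner that predicts "coin" in block $b$ until it errs there learns $h_b$ from that mistake. It makes at most $\ell$ mistakes, so the Littlestone dimension is at most $\ell$. ∎

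### B.6 Proof of Proposition 1

Choose $n=O(d\epsilon^{-1}\log(1/\epsilon))$ by Fact 1, with error $\epsilon$ and failure probability $\epsilon/2$. To each sequence $(w_i,y_i)_{i\le n}$ contained in some graph, assign a hypothesis whose graph contains it. Let $K_g$ be $(2/\epsilon)\eta^{-n}$ times the sum of $\bigotimes_iG_{w_i}$ over the sequences assigned to $g$. The size is at most $(2/\epsilon)(|\mathcal Y|/\eta)^n$.

Fix $h\in\mathcal C_\epsilon(\rho)$. The operators $\eta^{-1}G_w$ with $f_h(w)\ne\perp$ form a POVM. Let $\nu$ be its outcome distribution on $\rho$. Draw $n$ outcomes from $\nu$ and label them by $f_h$. With probability at least $1-\epsilon/2$, the assigned $g$ has $\nu(f_g\ne f_h)\le\epsilon$.

Now
$$r(g)=\eta^{-1}\sum_y\sum_{w:f_g(w)\ne\perp}\operatorname{tr}(\rho_yG_w)\big(1-l(y,f_g(w))\big).$$
All terms are nonnegative. Keeping those with $f_g(w)=f_h(w)$ shows $r(g)\ge r(h)-\epsilon$. By Lemma 2, $K$ is an $(n,2\epsilon)$-list, and Thm. 1 finishes the proof. ∎

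## C PROOF OF THEOREM 3

### C.1 The Hybrid Inequality

Let $D_{g_1,\dots,g_T}$ be the device using $g_t$ in query $t$. Let $\xi$ purify an input state. Let $\mu_t$ be the distribution of the $\mathcal W$ register just before query $t$ in that device.

Replace the queries by $O_f$ one at a time, from last to first. Since $O_f-O_{g_t}$ has norm at most $2$ and is supported on $\{f\ne g_t\}$,
$$\|(D_f-D_{g_1,\dots,g_T})\xi\|\le2\sum_{t=1}^T\sqrt{\mu_t(f\ne g_t)}.\tag{9}$$
The distance between two unit vectors bounds the total variation distance of any measurement performed on them.

### C.2 Part (a) and Ex. 2

Let $G^s$ run the device with control $s$ and measure the $\mathcal W$ register before a uniformly random query. Put $p=\operatorname{tr}[\sigma G^s(E(h,s)\cup E(g,s))]$. By (9) and Cauchy–Schwarz,
$$d_\sigma(h,g)\le4T\sqrt p\le\epsilon+4T^2p/\epsilon .$$
So the class is $(4T^2/\epsilon,\epsilon)$-loosely compatible for every $\epsilon$, and Thm. 2 gives (a).

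For Ex. 2, let $H_f=H_0+\sum_wf(w)|w\rangle\langle w|$. Duhamel's formula gives
$$\|(e^{-iTH_f}-e^{-iTH_s})\xi\|\le\int_0^T\|(H_f-H_s)e^{-iuH_s}\xi\|\,du .$$
The same argument applies when $G^s$ measures position at a uniformly random time in $[0,T]$.

### C.3 Part (b)

Put $\gamma=(\epsilon/5T)^2$. Choose $m=O(dT^2\epsilon^{-2}\log(T/\epsilon))$ by Fact 1, with error $\gamma$ and failure probability $\epsilon/2T$.

Divide $Tm$ samples into $T$ blocks. In block $t$, run the device with the previously chosen $g_1,\dots,g_{t-1}$, and measure the $\mathcal W$ register before query $t$. Attach labels to the $m$ observed points, subject to all labeled points so far being consistent with $\mathcal F$. Let $g_t\in\mathcal F$ be a consistent function, selected by a fixed rule.

Each labeled history determines a product of POVM elements. Let $K_g$ be $2/\epsilon$ times the sum of these products over histories with $g_T=g$. Each block admits at most $(em/d)^d$ labelings by Fact 2. Summing from the last block to the first bounds the size by $(2/\epsilon)(em/d)^{dT}$.

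Fix a control function $f$ whose hypothesis is in $\mathcal C_\epsilon(\rho)$. The histories labeled by $f$ form a POVM. Given the past, the points of block $t$ are i.i.d. from $\mu_t$. By Fact 1, with probability at least $1-\epsilon/2$, every $t$ satisfies
$$\mu_t(g_t\ne f)\le\gamma,\qquad\mu_t(g_T\ne f)\le\gamma .$$
Applying (9) to $f$ and to $g_T$ gives
$$\|(D_f-D_{g_T})\psi\|\le2T\sqrt\gamma+2T\sqrt{2\gamma}\le\epsilon .$$
Thus $g_T\in\mathcal C_{2\epsilon}(\rho)$. By Lemma 2, $K$ is a $(Tm,2\epsilon)$-list, and Thm. 1 gives (b).

### C.4 Part (c)

For finite $\mathcal F$, the scalars $K_h=1/\epsilon$ form a $(0,\epsilon)$-list. The other upper bounds are (a) and (b).

For the lower bounds, note that a classical algorithm with at most $T$ queries is a $T$-query device. By Fact 3, it suffices to produce classes of large VC dimension.

- If $\mathcal F$ is infinite, choose $T+1$ distinct members. Some $T$ points distinguish them all: keep adding a point that splits a group not yet separated. Query these points, identify the member, and on input $i$ output bit $i$ of its index. The VC dimension is at least $\lfloor\log_2(T+1)\rfloor$.
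- If the Littlestone dimension is infinite, follow a shattered tree of depth $T$. On input $i$, output the answer to query $i$. The VC dimension is $T$.
- If the VC dimension is infinite, output $f(w)$ on input $w$, for $w$ in arbitrarily large shattered sets. ∎

## D PROOF OF THEOREM 4

### D.1 The Class

Choose primes with $q_1=5$ and $q_j>q_1\cdots q_{j-1}$, and let $\mathcal H_X=\bigoplus_j\mathbb C^{q_j}$. Hypotheses are the eventually zero sequences $x\in\prod_j\mathbb Z_{q_j}$. We view them as paths in the tree of prefixes.

By Fact 4, we can assign distinct, mutually unbiased bases of $\mathbb C^{q_j}$ to the prefixes of length $j-1$. Let $u(x_{\le j})$ be vector number $x_j$ of the basis assigned to $x_{<j}$. Hypothesis $x$ predicts label $1$ on the projector
$$P_x=\bigoplus_j|u(x_{\le j})\rangle\langle u(x_{\le j})| .$$

### D.2 Covering Numbers

Fix $\sigma$. Let $p_j$ be its weight on $\mathbb C^{q_j}$, and put $a(v)=\langle u(v)|\sigma|u(v)\rangle$ for a node $v$. Projectors satisfy $(P-P')^2\preceq2(P+P')$. Hence $\|P_x-P_{x'}\|_\sigma^2$ is at most twice the $a$-weight of the symmetric difference of the two paths.

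Put $\beta=\epsilon^2/6$. Let $J$ be the number of levels with $q_j<4/\beta^2$. There are at most $16/\beta^4$ prefixes of length $J$. Call a node $v$ at level $j>J$ *heavy* if $a(v)>\beta p_j$. The nodes beyond level $J$ on one path that are not heavy have total weight at most $\beta$.

Distinct vectors at a level $j>J$ have overlap at most $q_j^{-1/2}\le\beta/2$. If that level has $t\ge1$ heavy nodes, Gershgorin's theorem applied to their Gram matrix gives
$$t\beta p_j<\sum_{v\text{ heavy at level }j}a(v)\le p_j(1+t\beta/2).$$
So $t<2/\beta$, and the sum is at most $2p_j$. The total weight of all heavy nodes is therefore at most $2$.

The paths of a tree, as sets of nodes, have VC dimension at most $1$. By Fact 2, they split into $O(1/\beta)$ groups within which symmetric differences have heavy weight at most $\beta$. Refine the groups by the first $J$ coordinates. We obtain $O(\beta^{-5})$ groups, each of squared diameter at most $2(\beta+2\beta)=\epsilon^2$. This proves (a).

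For (b), suppose $k$ states are shattered with margin $\gamma$, and let $\sigma$ be their average. The Gilbert–Varshamov bound gives $e^{\Omega(k)}$ hypotheses, any two of which differ by at least $2\gamma$ on at least $k/4$ of the states. Since $|\operatorname{tr}\tau(P-P')|\le\|P-P'\|_\tau$ for each state $\tau$, these hypotheses are $\gamma$-separated in $\|\cdot\|_\sigma$. By (a), $k=O(\log(1/\gamma))$.

### D.3 The Class Is Not Learnable

Given $n\ge1$, put $L=n(n+1)$. Choose $x_1,\dots,x_L$ independently and uniformly, and set the other coordinates to zero. An example has a uniform level $j\in[L]$ and an independent uniform label. Its state is $u(x_{\le j})$ for label $1$, and the maximally mixed state of $\mathbb C^{q_j}$ for label $0$. The hypothesis $P_x$ has risk at most $1/10$.

Consider $n$ training examples and one test example. Their levels are distinct with probability at least $1/2$. Condition on distinct levels and on all the labels.

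Among the examples labeled $1$, take the one at the highest level $j$. No other example depends on $x_j$, and averaging over $x_j$ makes this one maximally mixed. Repeating the step shows that the joint state, averaged over $x$, is a product of maximally mixed states.

This state does not depend on the test label. So every learner errs with conditional probability $1/2$, and its expected risk is at least $1/4$. A $(1/20,1/20)$-learner would have expected risk at most $1/10+1/20+1/20=1/5$. This proves (c). ∎

## E TOOLS AND PREREQUISITES

**Lemma 1.** *Let $J_i\succeq0$ have bounded sum $J$. For every vector $\Psi$,*
$$\langle\Psi|(I+J)^{-1}|\Psi\rangle=\min\Big\{\|e\|^2+\sum_i\|a_i\|^2:\ \Psi=e+\sum_iJ_i^{1/2}a_i\Big\}.$$
*Moreover, $\|\sum_iJ_i^{1/2}a_i\|^2\le\|J\|\sum_i\|a_i\|^2$ for all vectors $a_i$.*

*Proof.* The map $Y(e,a)=e+\sum_iJ_i^{1/2}a_i$ satisfies $YY^*=I+J$. The least-norm preimage of $\Psi$ is $Y^*(YY^*)^{-1}\Psi$, which gives the first assertion. The map $Y_0(a)=\sum_iJ_i^{1/2}a_i$ satisfies $Y_0Y_0^*=J$, which gives the second. ∎

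**Lemma 2.** *If $0\preceq X\preceq I$, $\operatorname{tr}(\sigma X)\ge1-\epsilon/2$ and $K\succeq(2/\epsilon)X$, then $\operatorname{tr}[\sigma(I+K)^{-1}]\le\epsilon$.*

*Proof.* Inversion reverses the operator order, and $(1+2x/\epsilon)^{-1}\le1-x+\epsilon/2$ on $[0,1]$ by convexity. ∎

**Fact 1** [Blumer et al., 1989]. *Fix a distribution and a target in a Boolean class of VC dimension at most $d$, and let $\gamma,\delta\le1/2$. After $O(\gamma^{-1}(d\log(1/\gamma)+\log(1/\delta)))$ i.i.d. examples, with probability at least $1-\delta$, every consistent member disagrees with the target on mass at most $\gamma$.*

**Fact 2** (Sauer's lemma and [Haussler, 1995]). *A Boolean class of VC dimension at most $d$ has at most $(em/d)^d$ patterns on $m\ge d$ points. Under any probability measure, a family of members with pairwise disagreement greater than $\gamma$ has size at most $e(d+1)(2e/\gamma)^d$.*

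**Fact 3** [Anthony and Bartlett, 1999, Thm. 5.2]. *For $\epsilon,\delta<1/64$, agnostic learning of a Boolean class of VC dimension $d$ requires $\Omega(d/\epsilon^2)$ examples.* This applies to our learners, because a measurement of diagonal states is a randomized classical rule.

**Fact 4** [Wootters and Fields, 1989]. *For prime $q$, the space $\mathbb C^q$ has $q+1$ orthonormal bases such that vectors from different bases have overlap of modulus $q^{-1/2}$.*
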